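# The Number of Refits Needed for Inference on the Value of Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential estimators of the value of policy improvement learn a policy on past data, evaluate it on later data, and repeat. Whitehouse, Brunskill and Syrgkanis (2026) show that order $\log n$ refits give valid intervals when propensities decay like $t^{-\alpha}$, and ask whether a constant number could suffice. We determine how many are needed, allowing any learning rule and any data-driven schedule. There are three answers.

When the sample size is fixed in advance, the number is $(1+o(1))\log\log(n/b_n)/\log\frac{2-\alpha}{1-\alpha}$, where $b_n=o(n)$ is the burn-in. When an interval is wanted at every sample size, order $\log n$ cannot be improved. When those intervals are widened by a factor $\sqrt{\log\log n}$, as continuous monitoring requires anyway, the number drops to order $\sqrt{v\log n}$ for classes of VC dimension $v$. The drop is abrupt. Any widening of smaller order still needs $(\log n)^{1-o(1)}$ refits, and further widening up to $\exp(c\sqrt{\log n})$ does not change the order. Each lower bound holds at one fixed distribution.

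## 1 Introduction

An analyst holding the logs of an adaptive experiment often wants to know how much a better treatment rule could gain. For a policy class $\Pi$ and a baseline $q$, this gain is the *value of policy improvement* (VPI),
$$\theta^*=\max_{\pi\in\Pi}V(\pi)-V(q),$$
where $V(\pi)$ is the mean outcome under $\pi$. The maximum is not differentiable when several policies tie, so standard inference can fail. Building on Luedtke and van der Laan (2016), Whitehouse, Brunskill and Syrgkanis (2026), henceforth WBS, solve this problem by alternating between learning a policy and evaluating it on fresh observations. Their estimator is asymptotically normal at every distribution in their model, with no uniqueness or margin condition.

The price is repeated fitting. Each fit is a combinatorial optimization problem, and each can change the rule on which the reported interval rests. WBS reduce the number of fits from $n$ to order $\log n$. Their Remark 4.4 asks whether a constant number would do when the burn-in is a vanishing fraction of the sample.

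Two features make a lower bound difficult. The guarantee of WBS is pointwise, so a hard distribution may not change with $n$. Also, a learner need not follow a timetable. It can keep its policy until the data show that the policy is poor. Our goal is to find the number of refits that remains necessary in spite of both freedoms.

### 1.1 Our Contributions

Write $m_n=\sum_{t\le n}t^{-\alpha}\asymp n^{1-\alpha}$, and consider intervals that extend $K_n$ standard errors to each side of the estimate.

- **The exact number for a known horizon.** A doubly exponential schedule preserves the central limit theorem of WBS with about $\log\log(n/b_n)/\log\frac{2-\alpha}{1-\alpha}$ fits. No learner improves the leading constant (Theorem 4.1). In particular, a constant number never suffices when $b_n=o(n)$.
- **Geometric batching is optimal without a horizon.** Any learner whose intervals are valid at every distribution needs order $e^{-CK_n^2}\log n$ refits at some distribution (Theorem 5.1). For the usual 95% interval, this matches the upper bound of WBS.
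- **A square-root law beyond the iterated logarithm.** Once $K_n\gtrsim\sqrt{\log\log n}$, a new learner needs about $10\sqrt{v\log m_n}$ refits at most (Theorem 5.2). At least $\frac18\sqrt{v\log m_n}$ are necessary, even when $K_n$ is as large as $\exp\sqrt{(\log m_n)/v}$ (Theorem 5.3).

The last two rates have different causes. The $\log n$ refits are false alarms. They occur at a tie, where the learner cannot rule out a small gap between optimal policies. An iterated logarithm of slack removes them. The remaining $\sqrt{v\log n}$ refits are real corrections. Each confines the optimum to a smaller set of policies, which allows a longer wait before the next one.

## 2 Related Work

Table 1 compares our results with the batching result of WBS.

**Table 1.** Number of refits. The lower bounds allow data-driven schedules unless stated otherwise.

| Source | Horizon | Width factor $K_n$ | Refits |
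|---|---|---|---|
| WBS, Corollary 4.3 | either | constant | $O(\log n)$ |
| Theorem 4.1 | known | constant | $(1+o(1))\log\log(n/b_n)/\log\frac{2-\alpha}{1-\alpha}$ |
| Theorem 5.1 | unknown | constant | $\Theta(\log n)$ |
| Theorem 5.1 | unknown | $o(\sqrt{\log\log n})$ | $(\log n)^{1-o(1)}$ |
| Theorems 5.2 and 5.3 | unknown | $\sqrt{\log\log n}$ to $e^{\sqrt{(\log m_n)/v}}$ | $\Theta(\sqrt{v\log m_n})$ |
| Remark 5.4 (fixed schedules) | unknown | $\sqrt{\log\log n}$ | $\Theta(\log n/\log\log\log n)$ |

**Inference on Optimal Values.** Luedtke and van der Laan (2016) discuss refitting in a few chunks. Whitehouse, Chen, Austern and Syrgkanis (2026) use smoothing to get a constant number of fits for unrestricted policy classes. Both rely on conditions on nuisance rates and on the treatment effect near zero. Molitor (2026) studies continuous monitoring for finite policy classes. We know of no earlier lower bound on the number of refits for this problem.

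**Learning at a Fixed Distribution.** Luedtke and Chambaz (2020) show that empirical welfare maximization has regret $o_P(n^{-1/2})$ at each fixed distribution. Hanneke and Moran (2026) show that no explicit faster rate holds for classes such as thresholds. For $\alpha=0$, their result already explains why one fit on $o(n)$ observations fails. It does not address how often a learner must change its output. Our nested constructions follow the tradition of Antos and Lugosi (1998). Category arguments in estimation go back at least to Le Cam and Schwartz (1960).

**Batching and Switching.** Doubly exponential schedules come from bandits with few switches or batches (Cesa-Bianchi, Dekel and Shamir, 2013; Perchet et al., 2016). Gao et al. (2019) prove lower bounds there for data-driven schedules. Those results concern finitely many arms, a known horizon and instances that depend on it. Theorem 4.1 adapts their schedule to decaying propensities and proves its optimality at a fixed distribution.

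Two further ideas are borrowed. Summing a change of measure over geometric windows is in the spirit of Farrell (1964). Visiting surviving candidates in random order is due to Borodin, Linial and Saks (1992). Applied directly to a fine cover of a VC class, that device costs order $v\log n$ switches. The $\sqrt{v\log n}$ law and its threshold appear to be new.

## 3 Background and Notation

**Assumptions.** We work in the setting of WBS and, as they do, leave measurability of suprema aside.

**Assumption 1.** The units $(X_t,\{Y_t(a)\}_{a\in\mathcal A})$ are i.i.d., $\mathcal A$ is finite, and outcomes lie in $[0,1]$. The action $A_t$ is drawn from a known distribution $p_t(\cdot\mid X_t)$ determined by earlier observations, and we observe $Y_t=Y_t(A_t)$. For some $\alpha\in[0,1)$,
$$\underline c\,t^{-\alpha}\le\min_a p_t(a\mid x)\le\overline c\,t^{-\alpha}.$$

**Assumption 2.** The class $\Pi$ consists of deterministic policies whose graphs $\{(a,x):\pi(x)=a\}$ have VC dimension $v\ge1$. It is closed, hence compact, under $d(\pi,\rho)=P(\pi(X)\ne\rho(X))^{1/2}$.

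For binary actions, $v$ is the usual VC dimension. Let $\Pi^*$ be the set of optimal policies and let $\mathrm{Reg}(\pi)=\max_{\rho\in\Pi}V(\rho)-V(\pi)$. Define
$$\widetilde Y_t(\pi)=\frac{\pi(A_t\mid X_t)Y_t}{p_t(A_t\mid X_t)},\qquad \widehat V_t(\pi)=\frac1{m_t}\sum_{s\le t}s^{-\alpha}\widetilde Y_s(\pi).$$
The weighted empirical welfare maximizer $\widehat\pi_t$ maximizes $\widehat V_t$ over $\Pi$. Theorem 5.1 of WBS states that, under Assumptions 1 and 2,
$$E\,\mathrm{Reg}(\widehat\pi_t)=o(m_t^{-1/2}).\tag{1}$$

**Learners and Intervals.** A *learner* outputs policies $\pi_0,\pi_1,\dots$, where $\pi_t$ depends on the first $t$ observations and on a random seed that the logger does not use. Its number of *refits* is
$$S_n=\#\{1\le t<n:\pi_t\ne\pi_{t-1}\}.$$
This counts only changes of policy, so lower bounds on $S_n$ also bound the number of calls to a fitting routine. A learner is *horizon-free* if its outputs do not depend on $n$.

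Given a deterministic burn-in $b_n\le n/2$, the estimator and standard error of WBS are
$$\widehat\theta_n=\frac{\sum_t\widehat\sigma_t^{-1}\Gamma_t}{\sum_t\widehat\sigma_t^{-1}},\qquad \widehat s_n=\frac{\sqrt{n-b_n}}{\sum_t\widehat\sigma_t^{-1}},\qquad \Gamma_t=\widetilde Y_t(\pi_{t-1})-\widetilde Y_t(q),$$
with sums over $b_n<t\le n$. Let $\sigma_t^2(\pi)$ be the variance of $\widetilde Y_t(\pi)-\widetilde Y_t(q)$ given the past.

**Assumption 3.** (a) The estimate $\widehat\sigma_t$ is predictable and $ct^\alpha\le\widehat\sigma_t^2\le Ct^\alpha$. (b) It has the form $\widehat\sigma_t(\pi_{t-1})$, where $\sup_{\pi\in\Pi}|\widehat\sigma_t(\pi)/\sigma_t(\pi)-1|\to0$ almost surely.

Under the assumptions of WBS, the proof of their Theorem 4.2 gives (b) for a plug-in estimate, and clipping gives (a). Our lower bounds use only (a).

The interval is $I_n=[\widehat\theta_n-K_n\widehat s_n,\ \widehat\theta_n+K_n\widehat s_n]$, where $K_n\ge1$ is deterministic and nondecreasing. The usual interval has $K_n=1.96$. As in WBS,
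$$\frac{\widehat\theta_n-\theta^*}{\widehat s_n}=M_n-B_n,\qquad B_n=\frac1{\sqrt{n-b_n}}\sum_t\widehat\sigma_t^{-1}\mathrm{Reg}(\pi_{t-1}),\tag{2}$$
where $M_n$ is a normalized sum of martingale differences. Assumption 3(a) gives $EM_n^2\le C$. If the learner stays in $\Pi$, Assumption 3 gives $M_n\Rightarrow N(0,1)$ by the martingale central limit theorem, since the conditional variance tends to one and the increments are $O(n^{(\alpha-1)/2})$.

**The Threshold Model.** All lower bounds use one model. Actions are binary, $q$ is uniform, and $X$ is uniform on $\{1,\dots,v\}\times[0,1]$. The class $\Pi_v$ consists of the rules $(i,x)\mapsto\mathbf 1\{x\le s_i\}$, and has VC dimension $v$. Outcomes are Bernoulli, with mean $1/2$ under control and $1/2+\tau(X)$ under treatment.

The effect $\tau$ ranges over the set $\mathcal T$ of functions bounded by $1/4$ that, in each stratum, are nonnegative to the left of some *crossing point* and nonpositive to its right. The logger is any fixed rule that satisfies Assumption 1 and $p_t(1\mid x)\le Ct^{-\alpha}$. At $\alpha=0$, this includes every logger in Assumption 1. With $p_t(1\mid x)=t^{-\alpha}/2$, the model meets all the assumptions of WBS.

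In this model, a threshold rule is optimal among all policies. We therefore allow the learner to output any randomized policy. The lower bounds also hold for every class containing $\Pi_v$. With $v=1$, this covers decision trees and linear rules.

We call a learner *valid* if $\liminf_nP_\tau(\theta^*\in I_n)\ge1/2$ for every $\tau\in\mathcal T$. This asks for much less than nominal coverage.

## 4 Refitting with a Known Horizon

A policy fit at time $T$ has regret of order at most $T^{(\alpha-1)/2}$. Keeping it until time $T'$ adds order $T^{(\alpha-1)/2}(T')^{1-\alpha/2}/\sqrt n$ to $B_n$. This is bounded when $T/n\gtrsim(T'/n)^\kappa$, where
$$\kappa=\frac{2-\alpha}{1-\alpha}.$$
Early policies can therefore be kept for much longer than geometric batching keeps them.

Let $H_n=\log\log(n/b_n)/\log\kappa$, and define the times
$$T_j=\max\{b_n,\lceil ne^{-x_j}\rceil\},\qquad x_j=\kappa^j+j-1,\qquad 0\le j\le\lceil H_n\rceil.\tag{3}$$
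They decrease from $n$ to $b_n$.

**Theorem 4.1.** *Let $1\le b_n=o(n)$.*

*(a) Under Assumptions 1–3, the learner that evaluates $\widehat\pi_{T_{j+1}}$ on the rounds in $(T_{j+1},T_j]$ makes at most $\lceil H_n\rceil$ fits, and $(\widehat\theta_n-\theta^*)/\widehat s_n\Rightarrow N(0,1)$.*

*(b) In the threshold model, fix any learner and any constant $K_n=K$. There are $\tau\in\mathcal T$ and a sequence of horizons along which, for every $\epsilon>0$,*
$$P_\tau\big(\theta^*\in I_n\ \text{ and }\ S_n\le(1-\epsilon)H_n\big)\to0.$$

The proof is in Appendix B. For the burn-in $b_n=n/\log n$ considered by WBS, the number of fits is of order $\log\log\log n$. A learner that uses a smaller constant fraction of $H_n$ fits has coverage tending to zero along a subsequence.

## 5 Refitting without a Horizon

The estimator of WBS with geometric batches is horizon-free, so it can report an interval whenever one is requested. We now ask what that property costs.

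### 5.1 Intervals of the Usual Width

**Theorem 5.1.** *In the threshold model, let $K_n=n^{o(1)}$, and consider any valid horizon-free learner. There are a step function $\tau_0\in\mathcal T$, with infinitely many optimal policies, and constants $c,C>0$ such that*
$$E_{\tau_0}S_n\ge c\,e^{-CK_n^2}\log n\qquad\text{for all large }n.$$
*Such functions $\tau_0$ are dense in $\mathcal T$ in $L^2$. If the learner can refit only at times in a deterministic set, that set has at least $c\log n/\log(2K_n)$ elements below $n$, for all large $n$.*

*Proof sketch.* By Baire's theorem, pointwise coverage is uniform on some small ball. The ball contains a tie. Perturb the tie by a multiple of $K_n$ standard errors. The learner cannot see the perturbation early, and cannot ignore it later, so it must refit in between. A change of measure shows that it also refits at the tie itself, with probability at least $e^{-CK_n^2}$. This happens in each of many disjoint windows. Appendix C gives the details.

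### 5.2 A Learner That Refits Less Often

An interval meant to hold at all large $n$ simultaneously needs $K_n\gtrsim\sqrt{\log\log n}$, even when an optimal policy is known. At this width, Theorem 5.1 stops being an obstacle.

Let $\lambda_t=\sqrt{(\log\log t)/m_t}$, and let $\widehat d_t$ be the version of $d$ computed on $X_1,\dots,X_t$. The constant $C_0$ below comes from Lemma D.1 and depends only on $v$, $|\mathcal A|$, $\alpha$ and $\underline c$.

**Algorithm 1 (Lazy refitting).** Epoch $i\ge0$ consists of the times with $4^i\le\log m_t<4^{i+1}$. Before epoch 0, output any fixed member of $\Pi$. In epoch $i$, put $\delta=\exp(-2^i/\sqrt v)$ and proceed as follows.

1. At the first time $t_0$ of the epoch, choose a maximal $\delta$-separated subset of $(\Pi,\widehat d_{t_0})$. Partition $\Pi$ into the nearest-point *cells* of this subset. Order the cells uniformly at random and mark them all as live.
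2. At time $t_0$, and whenever $m_t$ exceeds $1/\delta$ times its value at the last update, *update* each cell's *representative* to a maximizer of $\widehat V_t$ over that cell.
3. At each time $t$, retire a live cell with representative $\rho$ if some representative $\rho'$, live or not, satisfies
$$\widehat V_t(\rho')-\widehat V_t(\rho)>C_0\lambda_t\Big(\widehat d_t(\rho,\rho')+\frac2{\sqrt{\log t}}\Big).$$
4. Output the representative of the first live cell. If none is live, output that of the first cell.

**Theorem 5.2.** *Under Assumptions 1–3, with $b_n=0$, Algorithm 1 satisfies*
$$ES_n\le10\sqrt{v\log m_n}+O(\log\log n)$$
*and $\mathrm{Reg}(\pi_t)=o(\lambda_t)$ almost surely. Consequently, $P(\theta^*\in I_n)\to1$ whenever $\liminf_nK_n/\sqrt{\log\log n}>0$, and*
$$\limsup_{n\to\infty}\frac{|\widehat\theta_n-\theta^*|}{\widehat s_n\sqrt{2\log\log n}}=1\quad\text{almost surely.}$$

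The last statement is the same law of the iterated logarithm that holds when an optimal policy is known.

*Proof sketch.* A cell of diameter $\delta$ has little variation within it, so its representative stays accurate while $m_t$ grows by a factor $1/\delta$. This gives $\log m_n/\log(1/\delta)$ updates. There are about $\delta^{-2v}$ cells, and the random order ensures that only about $v\log(1/\delta)$ of them are ever used. The choice of $\delta$ balances these two counts. The proof is in Appendix D.

### 5.3 A Matching Lower Bound

**Theorem 5.3.** *In the threshold model, let $K_n\le\exp\sqrt{(\log m_n)/v}$. For every valid horizon-free learner, there is $\tau\in\mathcal T$, with a unique optimal policy, such that*
$$\liminf_{n\to\infty}\frac{E_\tau S_n}{\sqrt{v\log m_n}}\ge\frac18.$$

*Proof sketch.* Reveal the optimal thresholds one digit at a time, cycling through the strata. The $j$th digit affects a region of mass $e^{-O(j/v)}$. It can pass from undetectable to indispensable while $\log m_t$ grows by only $O(j/v)$. Hence $j$ digits fit into $\log m_n=O(j^2/v)$, and each forces a refit with constant probability. The proof is in Appendix E.

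**Remark 5.4.** For $K_n\to\infty$, consider the fixed schedule that recomputes $\widehat\pi_t$ once $m_t$ has grown by a factor $2K_s^2$ since the last refit time $s$. By (1), it has $EB_n=o(K_n)$, so it is valid. At $K_n=\sqrt{\log\log n}$ it uses $O(\log n/\log\log\log n)$ refits, which is optimal among fixed schedules by Theorem 5.1. Thus Theorem 5.2 requires a data-driven schedule.

If $\log K_n/\sqrt{\log n}\to\infty$, the same schedule uses $o(\sqrt{\log n})$ refits. So the range of widths in Theorem 5.3 is sharp up to a constant factor in $\log K_n$.

**Remark 5.5.** The proofs of Theorems 5.1 and 5.3 apply unchanged if the event $\{\theta^*\in I_n\}$ is replaced by $\{\mathrm{Reg}(\pi_{n-1})\le K_nm_n^{-1/2}\}$. They are therefore also statements about learning alone. Staying within a constant factor of the minimax rate requires order $\log n$ changes of policy. Staying within an iterated logarithm of it requires only order $\sqrt{v\log n}$.

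## 6 Conclusion

The $\log n$ refits of WBS can be reduced to order $\log\log n$ when the sample size is known. They cannot be reduced when it is unknown and the interval keeps its usual width. At the width of a confidence sequence, the optimal order is $\sqrt{v\log n}$.

These results have three limits. The lower bounds on inference concern estimators that learn and then evaluate, and do not cover smoothing estimators. Algorithm 1 solves one optimization problem per cell at each update, so its benefit is a stable policy rather than a shorter running time. Finally, when $K_n\to\infty$ and $K_n=o(\sqrt{\log\log n})$, we determine the number of refits only up to a factor $(\log n)^{o(1)}$.

## Appendix A: Tools for the Lower Bounds

We work in the threshold model. Every randomized policy has regret
$$\mathrm{Reg}(\pi)=E\big[\tau_+(X)\,\pi(0\mid X)+\tau_-(X)\,\pi(1\mid X)\big]\ge0,\tag{4}$$
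where $\tau_\pm$ are the positive and negative parts of $\tau$.

Call a window $(t,t']$ *quiet* if $\pi_t=\dots=\pi_{t'-1}$. Disjoint windows that are not quiet contribute distinct refits.

**Lemma A.1.** *Suppose $2\max\{t,b_n\}\le t'\le n$. If $(t,t']$ is quiet, then*
$$B_n\ge c\,(t')^{1-\alpha/2}n^{-1/2}\,\mathrm{Reg}(\pi_t).$$
*For $t'=n$, this reads $B_n\ge c\sqrt{m_n}\,\mathrm{Reg}(\pi_t)$.*

*Proof.* All terms of $B_n$ are nonnegative. Keep those from the rounds in $(t'/2,t']$ and apply Assumption 3(a). ∎

**Lemma A.2.** *Let $P_\tau^t$ be the law of the seed and the first $t$ observations. Then*
$$\mathrm{KL}(P_\tau^t\,\|\,P_{\tau'}^t)\le Cm_t\|\tau-\tau'\|_2^2,\qquad \mathrm{TV}(P_\tau^t,P_{\tau'}^t)\le C\sqrt{m_t}\,\|\tau-\tau'\|_2.$$

*Proof.* Use the chain rule. Round $s$ contributes only if $A_s=1$, which has conditional probability at most $Cs^{-\alpha}$. Two Bernoulli laws with means in $[1/4,3/4]$ have divergence at most $16/3$ times the squared difference of their means. Pinsker's inequality gives the second bound. ∎

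**Hiding a label.** Let $J$ be an interval in one stratum, with probability $|J|$. Cut it into $2L$ equal pieces. For $u\in\{1,\dots,L\}$, let $J[u]$ be piece number $2u$. Define $\psi_{J,u}$ to be $+1$ on the part of $J$ to the left of $J[u]$, $-1$ on the part to its right, and $0$ elsewhere.

Let $\ell_u(\pi)$ be the right side of (4) with $\psi_{J,u}$ in place of $\tau$. Say that $\pi$ *finds* $u$ if $\ell_u(\pi)<|J|/(4L)$.

**Lemma A.3.** *A policy finds at most one label. If $\tau\in\mathcal T$ equals $h\psi_{J,u}$ on $J\setminus J[u]$, with $h>0$, and $\pi$ does not find $u$, then $\mathrm{Reg}(\pi)\ge h|J|/(4L)$.*

*Proof.* For $u<u'$, the functions $\psi_{J,u}$ and $\psi_{J,u'}$ have opposite signs on piece $2u+1$. Hence $\ell_u(\pi)+\ell_{u'}(\pi)\ge|J|/(2L)$. The second claim follows from (4). ∎

**Nesting labels.** Fix strata $i_j$, integers $L_j$, and heights $1/4\ge h_1\ge h_2\ge\dots>0$. Each stratum starts with current interval $[0,1]$. At level $j$, let $J_j$ be the current interval of stratum $i_j$. Draw $U_j$ uniformly from $\{1,\dots,L_j\}$, independently of earlier labels, and replace that current interval by $J_j[U_j]$. Put
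$$\tau=\sum_jh_j\psi_{J_j,U_j}.$$
The summands have disjoint supports. In each stratum, any point in the closures of all its current intervals is a crossing point. So $\tau\in\mathcal T$. The masses $|J_j|$ do not depend on the labels.

**Lemma A.4.** *Generate the data from this random $\tau$. Any guess of $U_j$ based on $U_1,\dots,U_{j-1}$, the seed and the first $t$ observations is correct with probability at most $1/L_j+Ch_j\sqrt{m_t}$.*

*Proof.* Delete the levels $j,j+1,\dots$ from $\tau$. This changes $\tau$ by at most $h_j$ at each point. With data from the truncated function, the guess is independent of $U_j$. Apply Lemma A.2 conditionally on all the labels. ∎

## Appendix B: Proof of Theorem 4.1

**Part (a).** We have $x_0=0$ and $x_j\ge\kappa^j$ for $j\ge1$. So (3) runs from $n$ to $b_n$. By (2), it suffices to show $EB_n\to0$.

By (1), write $E\,\mathrm{Reg}(\widehat\pi_t)=\varepsilon(t)t^{(\alpha-1)/2}$, where $\varepsilon$ is bounded and tends to zero. If the block $(T_{j+1},T_j]$ is nonempty, then $T_j\le2ne^{-x_j}$ and $T_{j+1}\ge ne^{-x_{j+1}}$. Its contribution to $EB_n$ is at most
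$$C\varepsilon(T_{j+1})\,n^{-1/2}T_j^{1-\alpha/2}T_{j+1}^{(\alpha-1)/2}\le C\varepsilon(T_{j+1})\exp\Big\{\frac{1-\alpha}2(x_{j+1}-\kappa x_j)\Big\}.$$
Now $x_{j+1}-\kappa x_j=\kappa-(\kappa-1)j$ and $(1-\alpha)(\kappa-1)=1$. The contribution is therefore at most $C\varepsilon(T_{j+1})e^{-j/2}$. For each fixed $j$, we have $T_{j+1}\to\infty$ as $n\to\infty$. Dominated convergence gives $EB_n\to0$.

**Part (b).** We nest labels in the first stratum, in stages $k=2,3,\dots$. Let $a>0$ be the mass of the current interval at the start of stage $k$. For a horizon $n$ to be chosen, put
$$y=\tfrac12\log(n/b_n),\qquad \kappa'=\kappa+1/k,\qquad H=\lfloor(1-1/k)\log_{\kappa'}y\rfloor.$$
For $0\le i\le H$, put $y_i=y(\kappa')^{-i}$ and $t_i=\lceil ne^{-y_i}\rceil$. Then $y_i\ge y^{1/k}$ and $t_0\ge\sqrt{nb_n}\ge b_n$. For large $n$, we have $t_{i+1}\ge2t_i$, and $t_0$ exceeds every horizon chosen earlier.

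Stage $k$ has $H$ levels, indexed by $0\le i<H$. Level $i$ has $L=k$ labels and height $1/(4k\sqrt{m_{t_i}})$. Its interval has mass at least
$$a(2k)^{-H}\ge a\,y^{-\log_2(2k)}.$$

Suppose that $\pi_{t_i}$ does not find the label of level $i$, and that $(t_i,t_{i+1}]$ is quiet. Lemmas A.1 and A.3 give
$$\begin{aligned}B_n&\ge\frac{ca}{k^2}\,y^{-\log_2(2k)}\exp\Big\{\frac{1-\alpha}2(y_i-\kappa y_{i+1})\Big\}\\&\ge\frac{ca}{k^2}\,y^{-\log_2(2k)}\exp\Big\{\frac{1-\alpha}{2k}\,y^{1/k}\Big\}.\end{aligned}$$
For fixed $k$, the last expression tends to infinity with $n$. Choose $n=n_k$ so large that it is at least $k$ and that
$$H\ge(1-1/k)^2\,\frac{\log\kappa}{\log\kappa'}\,H_n.$$
This completes the construction, and $H\ge(1-o(1))H_{n_k}$ as $k\to\infty$.

Let $f_k$ be the fraction of the levels $i$ of stage $k$ whose label is found by $\pi_{t_i}$, for the learner with horizon $n_k$. By Lemmas A.3 and A.4, $Ef_k\le C/k$ when the expectation includes the labels. Hence there are a subsequence and one fixed $\tau$ for which $E_\tau f_k\to0$.

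On the event $\{B_{n_k}<k\}$, no window with an unfound label is quiet. So $S_{n_k}\ge(1-f_k)H$ on this event. On its complement, (2) gives
$$P_\tau(\theta^*\in I_{n_k},\ B_{n_k}\ge k)\le P_\tau(M_{n_k}\ge k-K)\to0.$$
These two statements prove (b). ∎

## Appendix C: Proof of Theorem 5.1

**Uniform coverage near a tie.** The set $\mathcal T$ is closed in $L^2$, since crossing points have convergent subsequences. For fixed $n$, the law $P_\tau^n$ is continuous in total variation, $\theta^*$ is continuous in $\tau$, and $I_n$ is closed. Thus $\tau\mapsto P_\tau(\theta^*\in I_n)$ is upper semicontinuous. The sets
$$E_N=\{\tau\in\mathcal T:P_\tau(\theta^*\in I_n)\ge0.45\text{ for all }n\ge N\}$$
are therefore closed. By validity, they cover $\mathcal T$.

By Baire's theorem, every nonempty open subset of $\mathcal T$ contains a nonempty open subset $\mathcal O$ of $\mathcal T$ that lies in some $E_N$. Choose a step function $\tau_0\in\mathcal O$ that vanishes on a nondegenerate interval $J$ containing a crossing point of the first stratum. Such functions are dense in $\mathcal T$.

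Take $L=8$. For all small $h>0$, the eight functions $\tau_u=\tau_0+h\psi_{J,u}$ lie in $\mathcal O$.

**One window.** Fix a large $n$ and write $K=K_n$. Choose $C_1$ such that $P_\tau(|M_s|>C_1)\le0.05$ for all $s$ and $\tau$. Let $A$ and $A'$ be constants chosen below, and put
$$R=\lceil(A'K)^{2/(1-\alpha)}\rceil,\qquad A'\ge2.$$
Consider a window $(t,t']$ with $\sqrt n\le t$ and $t'=Rt\le n$. Set $h=AK/\sqrt{m_{t'}}$. Since $K=n^{o(1)}$, for large $n$ we have $\tau_u\in\mathcal O$ and $t'\ge N$ for every such window.

Suppose the window is quiet and $\pi_t$ does not find $u$. Under $\tau_u$, Lemmas A.1 and A.3 give $B_{t'}\ge cAK|J|/32$. Choose $A$ so that this exceeds $K+C_1$ for every $K\ge1$. Since $K_{t'}\le K$, coverage at time $t'$ then requires $M_{t'}>C_1$.

Next, $h\sqrt{m_t}\le CA/A'$. Choose $A'$ so that Lemma A.2 gives $\mathrm{TV}(P_{\tau_u}^t,P_{\tau_0}^t)\le0.025$ for every $u$. Some label $u$ is found by $\pi_t$ with $P_{\tau_0}$-probability at most $1/8$, by Lemma A.3. It is then found with $P_{\tau_u}$-probability at most $0.15$.

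Let $F$ be the event that the window is not quiet. For this $u$,
$$P_{\tau_u}(F)\ge0.45-0.15-0.05=\tfrac14.$$
The data-processing inequality and Lemma A.2 give
$$P_{\tau_u}(F)\log\frac1{P_{\tau_0}(F)}\le\mathrm{KL}(P_{\tau_u}^{t'}\,\|\,P_{\tau_0}^{t'})+\log2\le CK^2.$$
Hence $P_{\tau_0}(F)\ge e^{-4CK^2}$.

**Summing over windows.** For large $n$, there are at least $\log n/(3\log R)\ge c\log n/\log(2K)$ disjoint windows of this form. Summing their probabilities, and absorbing $\log(2K)$ into the exponential, proves the bound on $E_{\tau_0}S_n$. Each window contains a refit with positive probability, so a deterministic schedule must meet every window. ∎

## Appendix D: Proof of Theorem 5.2

We use three published bounds.

- **Packing** (Haussler, 1995). Under any covariate distribution, a $\delta$-separated subset of $\Pi$ has at most $(C/\delta)^{2v}$ elements, for $0<\delta\le1$. Here $C$ depends only on $|\mathcal A|$.
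- **Martingale deviations** (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded by $b$, and has predictable variation at most $w$ up to time $t$. With probability at least $1-2e^{-x}$, its absolute value is at most $\sqrt{2wx}+2bx/3$ at all times up to $t$.
- **VC deviations** (Boucheron, Bousquet and Lugosi, 2005, Sections 3 and 5). For a VC class of sets, let $P_t$ be the empirical measure of $t\ge2$ i.i.d. points. With probability at least $1-t^{-2}$, every set $D$ in the class satisfies $|P_tD-PD|\le C\sqrt{(\log t)/t}$ and $P_tD\le2PD+C(\log t)/t$.

Put $G_t(\pi,\rho)=\widehat V_t(\pi)-\widehat V_t(\rho)-V(\pi)+V(\rho)$.

**Lemma D.1.** *Almost surely, for all large $t$ and all $\pi,\rho\in\Pi$, writing $d=d(\pi,\rho)$,*
$$|\widehat d_t(\pi,\rho)-d|\le t^{-1/5},\tag{5}$$
$$|G_t(\pi,\rho)|\le C\Big(d\sqrt{\frac{\log t}{m_t}}+\frac{\log t}{m_t}\Big),\tag{6}$$
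$$|G_t(\pi,\rho)|\le C_0\lambda_t\Big(d+\frac1{\sqrt{\log t}}\Big).\tag{7}$$

*Proof.* The sets $\{\pi\ne\rho\}$ form a VC class. The first VC bound and the Borel–Cantelli lemma give (5).

For fixed $\pi$ and $\rho$, the process $m_tG_t(\pi,\rho)$ is a martingale. Its increments are bounded by $1+1/\underline c$, and its predictable variation is at most $2m_td^2/\underline c$.

For (6), take a $t^{-1/2}$-net of $(\Pi,d)$, of size at most $Ct^v$. Freedman's inequality with $x=(2v+3)\log t$ proves the bound for all pairs in the net, with summable failure probability. If $d(\pi,\pi')\le t^{-1/2}$, the second VC bound gives
$$m_t|G_t(\pi,\pi')|\le\underline c^{-1}\#\{s\le t:\pi(X_s)\ne\pi'(X_s)\}+m_t/t\le C\log t.$$
Replacing each policy by its nearest net point proves (6).

For (7), consider the times $2^{k-1}<t\le2^k$. Take a $1/k$-net, of size at most $Ck^{2v}$. Apply Freedman's inequality up to time $2^k$, with $x=(4v+2)\log k$. The failure probability over all pairs is $O(k^{-2})$. Since $m_{2^k}\le2m_t$, the net points nearest to $\pi$ and $\rho$ contribute at most
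$$C\{(d+2/k)\sqrt{(\log k)/m_t}+(\log k)/m_t\}.$$
By (6), the two approximation errors contribute at most $C\{(km_t)^{-1/2}+k/m_t\}$. Since $k\asymp\log t$, the sum is bounded as in (7). ∎

**Counting refits.** Fix epoch $i$ and condition on all the data. The cells, their representatives and their retirement times do not depend on the random order.

The cell in position $r$ can become the first live cell only if it outlasts the $r-1$ cells before it. This has probability at most $1/r$. The packing bound shows that the expected number of cells that are ever first among the live cells is at most
$$1+2v\log(C/\delta)=2\sqrt v\,2^i+O(1).$$
A retired cell does not return, except for the single fallback in step 4.

Each update after the first raises $\log m_t$ by more than $2^i/\sqrt v$. So the epoch has at most $1+3\sqrt v\,2^i$ updates. The output changes only at an update or a change of cell. The expected number of refits in the epoch is therefore at most $5\sqrt v\,2^i+O(1)$. Summing over the epochs with $2^i\le\sqrt{\log m_n}$ proves the bound on $ES_n$.

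**Optimal cells stay live.** Work on the event of Lemma D.1, in a sufficiently late epoch. Throughout the epoch, $\log(1/\delta)\asymp\sqrt{\log t}$. By (5), every cell has $d$-diameter at most $3\delta$.

Let a cell contain $\pi^*\in\Pi^*$, and let $\rho$ be its representative at time $t$. It was chosen at a time $s$ in the epoch with $m_s\ge\delta m_t$. Since $\widehat V_s(\rho)\ge\widehat V_s(\pi^*)$, (6) gives
$$\mathrm{Reg}(\rho)\le G_s(\rho,\pi^*)\le C\Big(\sqrt{\frac{\delta\log t}{m_t}}+\frac{\log t}{\delta m_t}\Big)=o\Big(\frac{\lambda_t}{\sqrt{\log t}}\Big).\tag{8}$$
For any $\rho'\in\Pi$, we have $\widehat V_t(\rho')-\widehat V_t(\rho)\le\mathrm{Reg}(\rho)+G_t(\rho',\rho)$. By (5), (7) and (8), this is at most the threshold in step 3. So cells that contain an optimal policy are not retired, and $\pi_t$ represents a live cell.

**Live cells have small regret.** Let $\pi^*$ be an optimal policy nearest to $\pi_t$, and let $\rho'$ represent its cell. Then $d(\pi_t,\rho')\le d(\pi_t,\Pi^*)+3\delta$. Since $\pi_t$ survives its comparison with $\rho'$, (5), (7) and (8) give
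$$\begin{aligned}\mathrm{Reg}(\pi_t)&=\mathrm{Reg}(\rho')+\widehat V_t(\rho')-\widehat V_t(\pi_t)-G_t(\rho',\pi_t)\\&\le2C_0\lambda_t\{d(\pi_t,\Pi^*)+o(1)\}.\end{aligned}\tag{9}$$
We now localize, as in Luedtke and Chambaz (2020) and WBS. By (9), $\mathrm{Reg}(\pi_t)\to0$. Compactness of $\Pi$ and continuity of $V$ give $d(\pi_t,\Pi^*)\to0$. A second use of (9) gives $\mathrm{Reg}(\pi_t)=o(\lambda_t)$.

**Inference.** Substituting this rate into (2) gives $B_n=o(\sqrt{\log\log n})$ almost surely. Since $M_n=O_P(1)$, the coverage claim follows.

Finally, $\sqrt n\,M_n$ is a martingale with predictable variation $(1+o(1))n$ almost surely. Its $t$th increment is $O(t^{\alpha/2})=o(\sqrt{t/\log\log t})$. Under these two conditions, the law of the iterated logarithm of Stout (1970) gives $\limsup_n|M_n|/\sqrt{2\log\log n}=1$ almost surely. Combining this with (2) completes the proof. ∎

## Appendix E: Proof of Theorem 5.3

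**The construction.** Nest labels with $L_j=8$, visiting the $v$ strata cyclically. Then $|J_j|\ge v^{-1}16^{-j/v}$.

Let $t_j$ be the first time at which $m_t\ge e^{9j^2/v}$. The increments of $m_t$ are at most one, so $m_{t_j}\le2e^{9j^2/v}$. Take
$$h_j=\frac1{4j^2\sqrt{m_{t_j}}}.$$
The current intervals shrink to a point in every stratum, and $\tau$ is nonzero almost everywhere. Thus the optimal policy is unique up to null sets.

**Most labels are not found in time.** Let $F_j$ be the indicator that $\pi_{t_j}$ finds $U_j$ in $J_j$. Let $\mathcal G_j$ be generated by $U_1,\dots,U_{j-1}$, the seed and the first $t_j$ observations. These $\sigma$-fields increase, and $F_j$ is $\mathcal G_{j+1}$-measurable. Put
$$r_j=\max_uP(U_j=u\mid\mathcal G_j)\ge\tfrac18.$$
Lemma A.3 gives $E[F_j\mid\mathcal G_j]\le r_j$. Lemma A.4 gives $Er_j\le1/8+Cj^{-2}$. Hence $\sum_j(r_j-1/8)<\infty$ almost surely.

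The strong law for bounded martingale differences now gives
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}F_j\le\frac18\quad\text{almost surely.}$$
By Fubini's theorem, we can fix the labels so that this holds $P_\tau$-almost surely. The reverse Fatou lemma yields
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}P_\tau(F_j=1)\le\frac18.\tag{10}$$

**An unfound label forces a refit.** For large $j$, we have $t_{j+1}\ge2t_j$. Suppose $F_j=0$ and $(t_j,t_{j+1}]$ is quiet. Lemmas A.1 and A.3 give
$$B_{t_{j+1}}\ge\frac{c\,16^{-j/v}}{vj^2}\sqrt{\frac{m_{t_{j+1}}}{m_{t_j}}}\ge\frac{c'\,e^{6j/v}}{vj^2}.$$
On the other hand, $K_{t_{j+1}}\le\exp\{3(j+1)/v+1\}$. The difference between these two bounds tends to infinity. Since $EM_n^2\le C$, (2) shows that
$$P_\tau\big(\theta^*\in I_{t_{j+1}},\ F_j=0,\ (t_j,t_{j+1}]\text{ is quiet}\big)\to0.$$
Validity at $\tau$ therefore gives
$$P_\tau\big((t_j,t_{j+1}]\text{ is not quiet}\big)\ge\tfrac12-P_\tau(F_j=1)-o(1).$$

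By (10), the expected number of refits in the first $N$ windows is at least $(3/8-o(1))N$. The number of windows that end by time $n$ is $(1/3+o(1))\sqrt{v\log m_n}$. Multiplying these two expressions proves the theorem. ∎
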